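\documentclass[a4paper,fleqn]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,enumitem,booktabs,float}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\pf}{\noindent{\it Proof. }}
\newcommand{\eop}{\hfill$\Box$\medskip}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\title{Convergence of the full-step semismooth Newton method for box-constrained Poisson control is PSPACE-complete below a sharp regularization threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The semismooth Newton method, or primal-dual active set method, is studied far from the solution for the five-point discretization of distributed elliptic optimal control on the unit square. The Tikhonov parameter $\alpha$ is fixed. For the Poisson equation and exact full steps, the behavior changes at $\alpha^*=1/(4\pi^4)$. If $\alpha>\alpha^*$, the method converges on all fine grids, for all data and starting points, at a mesh-independent linear rate. If $\alpha<\alpha^*$, there are uniformly bounded, mesh-dependent data and control bounds for which it converges from the zero initial guess, but only after stagnating for $\exp(ch^{-1/20})$ steps. For every rational $\alpha<\alpha^*$, deciding whether it converges is PSPACE-complete. For sufficiently small $\alpha$, these two conclusions hold with the single constraint $u\ge0$, the input being the target and the starting point. The iteration bound and the hardness persist under a nonmonotone residual line search with unlimited memory and Armijo constant below $1/2$. For data of small, mesh-dependent amplitude, they extend to semilinear equations such as $-\Delta y+y^3=f+u$. The proof uses a periodic Newton orbit to drive a network of threshold gates.
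\end{abstract}

\noindent{\bf Keywords:} Optimal control; Semismooth Newton method; Primal-dual active set method; Global convergence; Mesh independence; PSPACE-completeness

\section{Introduction}

We consider the distributed control problem
\begin{equation}\label{eq:P}
 \min_u\ \frac12\|y-y_d\|^2_{L^2(\Omega)}+\frac\alpha2\|u\|^2_{L^2(\Omega)}
\end{equation}
\begin{equation}\label{eq:state}
 \text{s.t.}\quad\left\{\begin{array}{rl}
 -\Delta y+S(y)=f+u&\text{in }\Omega,\\
 y=0&\text{on }\partial\Omega,\\
 u_a\le u\le u_b&\text{in }\Omega,
 \end{array}\right.
\end{equation}
where $\Omega=(0,1)^2$ and $\alpha>0$. The bounds $u_a<u_b$ are functions, and $u_b\equiv+\infty$ is allowed. Throughout, $S\in C^2(\mathbb R)$ is nondecreasing with $S(0)=S'(0)=0$. The main examples are $S=0$, for which the problem is strictly convex, and $S(y)=y^3$.

The standard solver is the semismooth Newton method \cite{HIK,U}, which for $S=0$ is the primal-dual active set method \cite{BIK}. Near a solution it converges superlinearly, and its local behavior is mesh independent \cite{HU}. In computations it often performs equally well from a poor initial guess. A recent study of mesh-dependent iteration counts still reports mesh-independent counts for its control-constrained example \cite{PH}.

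Much less has been proved about this global behavior. The full-step method converges globally for complementarity problems with M-matrices and their small perturbations \cite{HIK}, and for control problems when $\alpha$ is large relative to the solution operator \cite{BIK,KR}. For small $\alpha$, divergence has been observed numerically, and a line search on the dual objective restores convergence \cite{HV,W}. Chen and Chen \cite{CC} instead combine inexact Newton--GMRES steps with a nonmonotone line search on the residual, whose reference value is the largest residual of all earlier iterates. They state that this method converges globally.

On the negative side, cycles are known for specially constructed P-matrices \cite{BG} and symmetric positive definite matrices \cite{CHR}. For the simplex method, predicting the course of the algorithm can be PSPACE-complete \cite{APR,FS}. In all these results the matrix is designed for the purpose. In \eqref{eq:P}--\eqref{eq:state} the matrix is prescribed. For $S=0$ and fixed $\alpha$, the reduced Hessian even has a condition number bounded independently of the mesh size $h$. The question is whether this structure gives any control over the iteration when $\alpha$ is not large.

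We answer this question with three results.
\begin{enumerate}[label=(\arabic*)]
\item For $S=0$ and exact full steps, the method converges globally on all fine grids exactly when $\alpha>\alpha^*=1/(4\pi^4)\approx2.57\cdot10^{-3}$ (Theorem \ref{thm:above}). This part is elementary, and sufficient conditions of this type are known \cite{BIK,KR}.
\item For every fixed $\alpha<\alpha^*$, a convergent run from the zero initial guess can stagnate for $\exp(ch^{-1/20})$ steps. For rational $\alpha<\alpha^*$, deciding convergence is PSPACE-hard, and it is PSPACE-complete for $S=0$ and exact full steps (Theorem \ref{thm:below}). Here the data and the bounds are the input.
\item For every sufficiently small $\alpha$, the same holds with $f=0$ and the single constraint $u\ge0$. Here the target and the starting point are the input.
\end{enumerate}
Results (2) and (3) cover the line search of \cite{CC} with Armijo constant below $1/2$. Their instances depend on $h$, and for nonlinear $S$ they have small amplitude. Thus local mesh independence has no global counterpart, even among convergent runs. Moreover, no condition that can be checked in polynomial time characterizes convergence, unless $\mathrm P=\mathrm{PSPACE}$. We know of no earlier superpolynomial lower bound for this method on an elliptic control problem, and of no earlier cycle for Poisson control with a single bound.

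The idea of letting a clock drive a circuit inside an optimization algorithm appears in \cite{FS}. Clocks are also used to direct the flow of information in symmetric neural networks \cite{O}. Our task is to obtain the clock, the gates and the wiring from the fixed Green function of $\Delta^2$, which couples all points to one another.

Section 2 gives the discrete optimality system and estimates for its Green function. Section 3 describes the method and constructs two periodic orbits. Section 4 uses them to simulate Turing machines. Section 5 contains the convergence theorems, and Section 6 concludes.

\section{First-order optimality system and its discrete Green function}

Let $h=1/n$, and let $L=-\Delta_h$ be the five-point Dirichlet Laplacian on the $(n-1)^2$ interior nodes. We use the inner product $(v,w)=h^2\sum_xv(x)w(x)$, its norm $\|\cdot\|$, the norm $\|v\|_1=h^2\sum_x|v(x)|$, and the maximum norm $\|\cdot\|_\infty$. Inequalities between grid functions are pointwise. Positive constants $c,C$ never depend on $n$ or on the iteration index.

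With $z=(y,p)$ and $\Phi(q)=\max\{u_a,\min\{u_b,q\}\}$, the discrete optimality system is
\begin{equation}\label{eq:F}
 F(z)=\begin{bmatrix}Ly+S(y)-\Phi(p/\alpha)-f\\ Lp+S'(y)p+y-y_d\end{bmatrix}=0 .
\end{equation}
We always write $q=p/\alpha$. The orthonormal eigenvectors of $L$ are $\phi_{jl}=2\sin(j\pi x_1)\sin(l\pi x_2)$, $1\le j,l<n$. Their eigenvalues satisfy
\begin{equation}\label{eq:eig}
 \lambda_{jl}\ge4(j^2+l^2),\qquad 0<\pi^2(j^2+l^2)-\lambda_{jl}\le Ch^2(j^2+l^2)^2 .
\end{equation}
In particular $\|v\|_\infty\le C\|Lv\|$. Put
\[
 \varphi=\sin(\pi x_1)\sin(\pi x_2),\qquad B=\alpha L^2,\qquad \kappa=1/(\alpha\lambda_{11}^2).
\]
Then $B\varphi=\varphi/\kappa$, $\|\varphi\|=1/2$, $|\phi_{jl}|\le2jl\varphi$, and $\varphi\ge4h^2$ at the nodes. Also $\kappa>\alpha^*/\alpha$, and $\kappa\to\alpha^*/\alpha$ as $h\to0$. The kernel of $L^{-2}$ and its continuous counterpart are
\[
 \Gamma_h(x,x')=\sum_{j,l<n}\frac{\phi_{jl}(x)\phi_{jl}(x')}{\lambda_{jl}^2},\qquad
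 \Gamma(x,x')=\sum_{j,l\ge1}\frac{\phi_{jl}(x)\phi_{jl}(x')}{\pi^4(j^2+l^2)^2}.
\]
The function $\Gamma(x,\cdot)$ is biharmonic, hence real analytic, away from $x$. The matrix of $\Gamma$ at distinct points of $\Omega$ is positive definite, because point evaluations are linearly independent on $H^2\cap H^1_0$.

\begin{Lemma}\label{lem:green}
We have $\Gamma\in C^1(\overline\Omega\times\overline\Omega)$. With absolute constants, at all nodes,
\[
 |\Gamma_h-\Gamma|\le Ch,\qquad c\,\varphi(x)\varphi(x')\le\Gamma_h(x,x')\le C\log n\;\varphi(x).
\]
\end{Lemma}
\pf The series $\sum(j+l)(j^2+l^2)^{-2}$ converges, so $\Gamma\in C^1$. By \eqref{eq:eig}, $|\Gamma_h-\Gamma|\le Ch^2\log n$. The upper bound follows from $\sum_{j,l<n}jl(j^2+l^2)^{-2}\le C\log n$. For the lower bound, write $L^{-2}=\int_0^\infty te^{-tL}\,dt$. The kernel of $e^{-tL}$ is nonnegative. It is also at least
\[
 4\varphi(x)\varphi(x')\Big(e^{-2\pi^2t}-\sum_{(j,l)\ne(1,1)}j^2l^2e^{-4(j^2+l^2)t}\Big).
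\]
Since $2\pi^2<20$, the bracket exceeds $\frac12e^{-2\pi^2t}$ for all $t$ above an absolute constant. \eop

\begin{Lemma}\label{lem:inv}
Let $D$ be diagonal with $0\le D\le I$, and put $G_D=\begin{bmatrix}L&-D/\alpha\\ I&L\end{bmatrix}$. With $C=C(\alpha)$, the function $w=(B+D)^{-1}v$ satisfies
\[
 \|w\|\le\kappa\|v\|,\qquad\|w\|_\infty\le C\|v\|_1,\qquad|w|\le C\log n\,\|v\|_1\,\varphi .
\]
Moreover $\|Lz\|\le C\|G_Dz\|$ for all $z$, where $Lz=(Ly,Lp)$.
\end{Lemma}
\pf The first bound holds because $B+D\ge\kappa^{-1}I$ as a quadratic form. The second follows from $c\|w\|_\infty^2\le\alpha\|Lw\|^2\le\|v\|_1\|w\|_\infty$. The third follows from $w=B^{-1}(v-Dw)$ and Lemma \ref{lem:green}. If $G_Dz=(r_1,r_2)$, then
\begin{equation}\label{eq:elim}
 (B+D)q=Lr_2-r_1,\qquad Ly=r_1+Dq .
\end{equation}
Testing the first equation with $q$ bounds $\|Lq\|$, and the second then bounds $\|Ly\|$. \eop

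\section{The semismooth Newton method and its periodic orbits}

A node is called \emph{lower}, \emph{free} or \emph{upper} for $q$ if $q\le u_a$, $u_a<q<u_b$ or $q\ge u_b$ there. The list of these statuses is the \emph{pattern} of $q$. If $D$ is the indicator matrix of the free nodes, the slanting function of $F$ is
\[
 G(z)=G_D+\begin{bmatrix}\diag S'(y)&0\\ \diag(S''(y)p)&\diag S'(y)\end{bmatrix}.
\]
Let $Q=\frac12\|F\|^2$. The two variants below are the methods ISSNG and ISSNG-L of \cite{CC}, with initial trial step $1$ and no stopping test. The steps are \emph{exact} if $\eta_k=0$. We say that the method \emph{converges} if $z_k$ tends to a zero of $F$.

\begin{algorithm}[H]
\caption{Inexact semismooth Newton method}\label{alg}
\begin{algorithmic}[1]
\Require Starting point $z_0$, forcing terms $\eta_k\in[0,1)$, constant $c_1\in(0,1/2)$.
\For{$k=0,1,2,\dots$}
\State Find $d_k$, by GMRES or otherwise, with $\|F(z_k)+G(z_k)d_k\|\le\eta_k\|F(z_k)\|$.
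\State \emph{Full-step variant:} take $\delta_k=1$. \emph{Line search variant:} backtrack from $\delta_k=1$ until
\[
 Q(z_k+\delta_kd_k)\le\max_{0\le j\le k}Q(z_j)+c_1\delta_k\,(F(z_k),G(z_k)d_k).
\]
\State Set $z_{k+1}=z_k+\delta_kd_k$.
\EndFor
\end{algorithmic}
\end{algorithm}

Since $(F,Gd_k)\ge-(1+\eta_k)\|F\|^2$ at $z_k$, the line search accepts the full step whenever
\begin{equation}\label{eq:accept}
 \|F(z_k+d_k)\|^2+2c_1(1+\eta_k)\|F(z_k)\|^2\le\|F(z_0)\|^2 .
\end{equation}

In the rest of this section and in Section 4 we take $S=0$ and put $g=Ly_d-f$. The result $z^+$ of an exact full step then depends only on the current pattern $\Pi$. It is given by
\begin{equation}\label{eq:step}
 Bq^++u^+=g,\qquad Ly^+=f+u^+,\qquad
 u^+=\begin{cases}u_a&\text{at lower nodes,}\\ q^+&\text{at free nodes,}\\ u_b&\text{at upper nodes.}\end{cases}
\end{equation}
We call $q^+$ the \emph{Newton point} of $\Pi$. Its residual is $F(z^+)=(u^+-\Phi(q^+),0)$, which vanishes if $q^+$ has the pattern $\Pi$. Suppose that $g$ and the finite bounds are bounded by $C$. By Lemmas \ref{lem:green} and \ref{lem:inv}, $q^+$, $Bq^+$, $y^+$ and $F(z^+)$ are then uniformly bounded in the maximum norm, and $q^+$ is uniformly Lipschitz.

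We need a periodic orbit that an arbitrarily weak signal can divert to the solution.

\begin{Definition}\label{def:clock}
Fix $\alpha$. A \emph{clock} of period $P$ consists of an open disc $U$ with $\overline U\subset\Omega$ and, for every large $n$, the following objects: uniformly bounded data $\bar g$ and $u_a<u_b$ (or $u_b\equiv+\infty$), patterns $\Pi_t$ for $t\in\mathbb Z/P$, a pattern $\Pi_*$, and a set $\Sigma$ of nodes. Let $\bar q^{\,t+1}$ and $\bar q^{\,*}$ be the Newton points of $\Pi_t$ and $\Pi_*$, and let $D_t$ indicate the free nodes of $\Pi_t$. We require:
\begin{enumerate}[label=(\roman*)]
\item For $t\ne0$, including $t=*$, every $q$ with $|q-\bar q^{\,t}|\le c\varphi$ has the pattern $\Pi_t$. If $|q-\bar q^{\,0}|\le c\varphi$, then $q$ has the pattern $\Pi_0$ when $q>\bar q^{\,0}$ on $\Sigma$, and the pattern $\Pi_*$ when $q<\bar q^{\,0}$ on $\Sigma$.
\item On $U$ we have $D_0=\dots=D_{P-1}=0$, and any two of $\bar q^{\,0},\dots,\bar q^{\,P-1},\bar q^{\,*}$ differ by at least $c$.
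\item For one fixed choice of sign, $\pm(B+D_{P-1})^{-1}v\ge c\|v\|_1\varphi$ on $\Sigma$ for all $v\ge0$ supported in $U$.
\end{enumerate}
\end{Definition}

\begin{Lemma}\label{lem:clock2}
For every $\alpha<\alpha^*$ there is a clock of period $2$ with finite bounds.
\end{Lemma}
\pf Take $u_b=-u_a=\varphi$ and $\bar g=(\kappa^{-1}-1)\varphi$. Let all nodes be upper in $\Pi_0$, lower in $\Pi_1$ and free in $\Pi_*$. Let $\Sigma$ contain all nodes, and let $U$ be any disc with $\overline U\subset\Omega$. By \eqref{eq:step},
\[
 \bar q^{\,0}=\varphi,\qquad\bar q^{\,1}=(1-2\kappa)\varphi,\qquad\bar q^{\,*}=\frac{1-\kappa}{1+\kappa}\varphi .
\]
Since $1<\alpha^*/\alpha<\kappa\le C$, (i) and (ii) hold. The lower bound in Lemma \ref{lem:green} gives (iii). \eop

\begin{Lemma}\label{lem:clock3}
There is $\alpha_0>0$ such that for every $\alpha<\alpha_0$ there is a clock of period $3$ with $u_b\equiv+\infty$.
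\end{Lemma}
\pf \emph{Step 1: four points.} Let $\xi_0$ be the center of $\Omega$. For $x,x'\ne\xi_0$ put
\[
 \Gamma^0(x,x')=\Gamma(x,x')-\frac{\Gamma(x,\xi_0)\Gamma(\xi_0,x')}{\Gamma(\xi_0,\xi_0)},\qquad
 \chi(x,x')=\frac{\Gamma^0(x,x')}{\sqrt{\Gamma^0(x,x)\Gamma^0(x',x')}} .
\]
Then $\chi$ is $C^1$, $\chi(x,x)=1$, and $|\chi(x,x')|<1$ for $x\ne x'$. By symmetry $\nabla_x\Gamma(\xi_0,\xi_0)=0$. The sine series shows that $\nabla_x\Gamma(\xi_0,\xi_3)\ne0$ for some $\xi_3$. Thus $\Gamma^0(\cdot,\xi_3)$ vanishes at $\xi_0$ with nonzero gradient, so it takes negative values.

Since $\Omega\setminus\{\xi_0\}$ is connected and $\chi(\xi_3,\xi_3)=1$, there is $\xi_1$ with $\chi(\xi_1,\xi_3)<0$ and $e:=\nabla_x\chi(\xi_1,\xi_3)\ne0$. Put $\xi_2=\xi_1+\delta e$ and $\chi_{ij}=\chi(\xi_i,\xi_j)$. The function $\chi(\xi_1,\cdot)$ has a maximum at $\xi_1$. Hence, as $\delta\downarrow0$,
\begin{equation}\label{eq:chi}
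 0<1-\chi_{12}^2=o(\delta),\qquad\chi_{12}\chi_{23}-\chi_{13}=\delta|e|^2+o(\delta).
\end{equation}

\emph{Step 2: a cycle on four points.} Let $r_0=0$ and $\Gamma_{ij}=\Gamma(\xi_i,\xi_j)$. For $0\in J\subset\{0,1,2,3\}$ and $\beta\in(0,\infty]$, define $a_0,\dots,a_3$ by
\begin{equation}\label{eq:four}
 \frac{a_i}{\pi\beta}+\sum_{j\in J}\Gamma_{ij}a_j=r_i\quad(i\in J),\qquad
 a_i=r_i-\sum_{j\in J}\Gamma_{ij}a_j\quad(i\notin J).
\end{equation}
For $\beta=\infty$, eliminating $a_0$ replaces $\Gamma$ by $\Gamma^0$. A positive rescaling of the $a_i$ and $r_i$ then replaces $\Gamma^0$ by $\chi$. In the rescaled variables choose $(r_1,r_2,r_3)=(1,0,2/\chi_{13}-\chi_{13})$. Direct substitution gives the following values. Their signs hold for small $\delta$, by \eqref{eq:chi} and $-1<\chi_{13}<0$.
\[
\begin{array}{ccccc}
\toprule
J&a_1&a_2&a_3&\text{signs}\\ \midrule
\{0\}&1&0&r_3&(+,0,-)\\[2pt]
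\{0,1,2\}&\dfrac1{1-\chi_{12}^2}&\dfrac{-\chi_{12}}{1-\chi_{12}^2}&r_3+\dfrac{\chi_{12}\chi_{23}-\chi_{13}}{1-\chi_{12}^2}&(+,-,+)\\[10pt]
\{0,1,3\}&-1&\chi_{12}-2\chi_{23}/\chi_{13}&2/\chi_{13}&(-,-,-)\\[2pt]
\{0,1\}&1&-\chi_{12}&2/\chi_{13}-2\chi_{13}&(+,-,-)\\ \bottomrule
\end{array}
\]
Fix such a $\delta$, undo the rescaling, and fix a finite $\beta$ so large that the signs persist.

The four functions $V_J=-\sum_{j\in J}a_j\Gamma(\cdot,\xi_j)$ are distinct, because the $\Gamma(\cdot,\xi_j)$ are linearly independent. For the same reason,
\[
 W=\Gamma(\xi_2,\cdot)-\Gamma_{20}\,\Gamma(\xi_0,\cdot)\big/\big(\Gamma_{00}+(\pi\beta)^{-1}\big)
\]
is not identically zero. By analyticity there is a closed disc $\overline U\subset\Omega\setminus\{\xi_0,\dots,\xi_3\}$ on which neither $W$ nor any difference of two $V_J$ vanishes.

\emph{Step 3: the grid problem.} Let $O_i$ be the set of nodes with $|x-\xi_i|^2\le\alpha\beta$, and let $M>1+\max_J\|V_J\|_\infty$. Put
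\[
 u_a=-M\text{ on }O_0,\qquad u_a=-r_i\text{ on }O_i\ (i=1,2,3),\qquad u_a=M\text{ elsewhere}.
\]
Put $\bar g=0$ on $O_0$ and $\bar g=u_a$ elsewhere. In this step $C$ is independent of $\alpha$, and $o(1)$ refers to $\alpha\to0$, uniformly for $h\le\alpha$. We have $\|1_{O_i}\|_1=\pi\alpha\beta(1+o(1))$.

Suppose that the free set is $\bigcup_{i\in J}O_i$. Its Newton point solves $Bq+v=0$ with $v=\sum_{i\in J}1_{O_i}(q+r_i)$. From $(v,q)\le0$ we get $\|v\|\le C\sqrt\alpha$, so $\|v\|_1\le C\alpha$. With $a_i'=\alpha^{-1}(v,1_{O_i})$, Lemma \ref{lem:green} gives
\[
 q=-\sum_{j\in J}a_j'\Gamma(\cdot,\xi_j)+o(1)
\]
uniformly. Averaging $v$ over $O_i$ shows that $a'$ solves the first system in \eqref{eq:four} up to $o(1)$. Hence $q=V_J+o(1)$. On $O_i$, $i=1,2,3$, the difference $q-u_a$ therefore tends to a positive multiple of $a_i$. For $J=\{0\}$ we have $q=0$ exactly.

Let $\Pi_0,\Pi_1,\Pi_2,\Pi_*$ correspond to $J=\{0,1,2\},\{0,1,3\},\{0\},\{0,1\}$, and let $\Sigma=O_2$. For small $\alpha$, the table and the choice of $M$ give (i), and the choice of $U$ gives (ii).

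For (iii), let $L^2w+\alpha^{-1}1_{O_0}w=h^{-2}1_{\{x'\}}$ with $x'\in U$. Testing with $w$ gives $\|w\|_\infty\le C$. Thus $w=\Gamma(\cdot,x')-a'\Gamma(\cdot,\xi_0)+o(1)$ with $a'=\alpha^{-1}(w,1_{O_0})$. Averaging over $O_0$ gives $a'=\Gamma(\xi_0,x')/(\Gamma_{00}+(\pi\beta)^{-1})+o(1)$. So $w=W(x')+o(1)$ on $O_2$, and (iii) follows by superposition. \eop

\begin{Remark}\rm
If $r_2$ is taken small and positive, the other signs persist. With $y_d=0$ and $f=-\bar g$, the exact full-step method started at zero then cycles with period three, for all small $\alpha$ and all $h\le\alpha$. These data have a single bound and do not depend on $h$.
\end{Remark}

\section{Simulation of Turing machines}

A \emph{machine} is a fixed deterministic one-tape Turing machine that uses only the $m\ge3$ squares of its input. We may assume that it accepts by producing a reserved symbol on the second square, and that it runs forever otherwise. Let $T\le\infty$ be its time of acceptance. There is such a machine whose language is PSPACE-complete \cite[problem AL3]{GJ}. A binary counter gives another with $2^m\le T<\infty$. Constants may depend on the machine, but not on its input.

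We first simulate a machine by threshold gates that are coupled through the kernel
\[
 \gamma(s,\theta)=\sum_{k=1,3,5,\dots}k^{-3}(1+k|s|)e^{-k|s|}\cos k\theta .
\]
Note that $\gamma(0,\pi/3)\ge\frac12-\sum_{k\ge3}k^{-3}>0$, and that
\begin{equation}\label{eq:gamma}
 \gamma(s,\theta)=(1+|s|)e^{-|s|}(\cos\theta+o(1))\qquad(|s|\to\infty).
\end{equation}

\begin{Definition}
A \emph{network} of period $P$ is a finite family of gates. Gate $i$ has a phase $\tau_i\in\mathbb Z/P$, a position $(s_i,\theta_i)$, a sign $\varepsilon_i=\pm1$ and a threshold $b_i$. At the times $t\equiv\tau_i$ it has the input and output
\[
 I_i^t=\sum_{j:\,\tau_j\equiv t-1}\gamma(s_i-s_j,\theta_i-\theta_j)\,o_j^{t-1},\qquad
 o_i^t=\tfrac12\varepsilon_i\sign(I_i^t-b_i),
\]
where $I_i^0=0$. A \emph{detector} has phase $P-1$, a position, a threshold and an input, but no output.
\end{Definition}

\begin{Lemma}\label{lem:net}
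Let $P\in\{2,3\}$. For each input of length $m$ there is a network with a detector such that:
\begin{enumerate}[label=(\alph*)]
\item all $s_i$ lie in $[0,Cm]$, every unit interval contains the $s_i$ of at most $C$ gates, and $|b_i|\le C$;
\item $|I_i^t-b_i|\ge c$ at all times $t\equiv\tau_i$, also for the detector;
\item the first time $t_*$ at which $\sign(I^t-b)$ changes at the detector satisfies $t_*>T$ if $T<\infty$, and it is finite exactly when $T$ is finite.
\end{enumerate}
For $P=3$, one may prescribe a sign for each phase and require all gates of that phase to have it.
\end{Lemma}
\pf \emph{Step 1: an integer recursion.} Write a configuration as a word of $m$ symbols that include the state and the head position. The next symbol on a square depends only on that square and its neighbors. Number the symbols $1,\dots,R-1$, with $R-1$ the accepting symbol. Let $e_j$ be $(2R)^{j\bmod3}$ times the number of the symbol on square $j$, and let $e_0=e_{m+1}=0$.

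The digits of $X_j=e_{j-1}+2e_j+e_{j+1}$ in base $2R$ determine the three symbols. So, with $A=(2R)^3$, there are maps $\rho_j$ of $\{0,\dots,A\}$ into itself such that one machine step is $e_j\mapsto\rho_j(X_j)$. Define $\rho_j(0)$ to be the initial value of $e_j$. The recursion can then start from $e=0$. Acceptance is equivalent to $X_2\ge2(R-1)(2R)^2$.

\emph{Step 2: stations.} A station is a group of gates with a common phase and position. Suppose that its input is $\beta(X+\epsilon)$, where $\beta\ne0$ is known, $X\in\{0,\dots,A\}$ and $|\epsilon|\le1/4$. Its total output can be made any integer function $\rho(X)$. Indeed, use $|\rho(X')-\rho(X'-1)|$ gates of suitable sign with threshold $\beta(X'-\frac12)$, for $X'=1,\dots,A$. This produces $\rho$ up to a constant in $\frac12\mathbb Z$. Gates with threshold $-\beta/2$ or $\beta(A+\frac12)$ have constant outputs and correct this constant.

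Every input differs from its threshold by at least $|\beta|/4$. If $\rho$ is monotone, all these gates can have the same sign. That sign is reversed when the direction of monotonicity is reversed.

\emph{Step 3: wiring.} Let $\ell$ be a large constant. For $P=2$ use the following stations.
\[
\begin{array}{llll}
\toprule
\text{phase}&\text{position}&\text{reads}&\text{emits}\\ \midrule
0&((2j+1)\ell,0),\ 0\le j\le m&e_j+e_{j+1}&e_j+e_{j+1}\\
1&(2j\ell,0),\ 1\le j\le m&X_j&\rho_j(X_j)\\ \bottomrule
\end{array}
\]
For $P=3$, write $\rho_j=\rho_j^+-\rho_j^-$ with integer functions bounded by $A^2+A$. They can be taken both nondecreasing or both nonincreasing. Use the following stations.
\[
\begin{array}{llll}
\toprule
\text{phase}&\text{position}&\text{reads}&\text{emits}\\ \midrule
0&((2j+1)\ell,\pi/3),\ 0\le j\le m&e_j+e_{j+1}&\pm(e_j+e_{j+1})\\
1&(2j\ell,0),\ 1\le j\le m&X_j&\pm X_j\\
2&(2j\ell,\pi/3),\ 1\le j\le m&X_j&\rho_j^+(X_j)\\
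2&(2j\ell,-\pi/3),\ 1\le j\le m&X_j&2\rho_j^-(X_j)\\ \bottomrule
\end{array}
\]
The outputs are bounded independently of $\ell$ and $m$. By \eqref{eq:gamma}, as $\ell\to\infty$ only the nearest stations of the preceding phase contribute to an input. In the second table, phase $0$ receives $\gamma(\ell,0)(\rho_j^+-\rho_j^-+o(1))$ from square $j$, because $\cos(2\pi/3)=-1/2$.

By induction in time, each input is therefore $\beta(X+o(1))$, uniformly in $m$. Here $X$ is the listed quantity, and $|\beta|$ is $\gamma(\ell,0)$, $\frac12\gamma(\ell,0)$ or $\gamma(0,\pi/3)$. Fix $\ell$ so that the errors are at most $1/4$. For $P=3$, the two signs $\pm$ and then the direction of monotonicity are chosen to give the prescribed gate signs. Finally, put the detector at a station of phase $P-1$ with $j=2$, with threshold $\beta(2(R-1)(2R)^2-\frac12)$. \eop

The kernel $\gamma$ is realized by rings of alternating charges. Let $U$ have center $x_U$ and radius $4r_U$, and identify $\mathbb R^2$ with $\mathbb C$. For an integer $\omega\ge2$ put
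\[
 x(s,\theta)=x_U+r_Ue^{(s+\mathrm i\theta)/\omega},\qquad
 V(x;s',\theta')=\sum_{\mu=0}^{2\omega-1}(-1)^\mu\,\Gamma\big(x,x(s',\theta'+\pi\mu)\big).
\]

\begin{Lemma}\label{lem:ring}
As $\omega\to\infty$, uniformly for $0\le s,s'\le C\sqrt\omega$ and all $\theta,\theta'$, we have $V(x;s',\theta')=O(e^{-c\omega})$ for $x\notin U$, and
\[
 V(x(s,\theta);s',\theta')=\frac{r_U^2}{2\pi\omega^2}\Big(\gamma(s-s',\theta-\theta')+o(1)\,e^{-|s-s'|/2}\Big)+O(e^{-c\omega}).
\]
\end{Lemma}
\pf The alternating sum annihilates the angular mode $e^{\mathrm iK\phi}$ unless $K$ is an odd multiple of $\omega$. In that case it multiplies the mode by $2\omega$.

A biharmonic function in $U$ has the form $\sum_K(a_K+b_Kr^2)r^{|K|}e^{\mathrm iK\phi}$. If it is bounded by $C$, its Fourier coefficients on the circles $r=3r_U$ and $r=3.5r_U$ give $|a_K|+|b_K|\le C(3r_U)^{-|K|}$. Our rings have radius at most $2r_U$, so its alternating sum is $O(\omega(2/3)^\omega)$. This applies to $\Gamma(x,\cdot)$ for $x\notin U$. For $x\in U$ it applies to $\Gamma(x,\cdot)-E(x-\cdot)$, where $E(x)=\frac1{8\pi}|x|^2\log|x|$.

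It remains to treat $E$. Let two points have radii $\varrho r$ and $r$ about $x_U$, with $\varrho\le1$, and angle $\phi$ between them. Multiply the squared distance $r^2(1+\varrho^2-2\varrho\cos\phi)$ by the logarithm of the distance, $\log r-\sum_{K\ge1}K^{-1}\varrho^K\cos K\phi$. For $K\ge2$, the coefficient of $\cos K\phi$ in $E$ is then
\[
 \frac{r^2}{8\pi}\,\varrho^K\,\frac{2+(K-1)(1-\varrho^2)}{K(K^2-1)} .
\]
Here $r=r_U(1+o(1))$, $\varrho=e^{-|s-s'|/\omega}$ and $K=k\omega$. Uniformly in $k$, the coefficient equals
\[
 \frac{r_U^2}{4\pi\omega^3}\,k^{-3}(1+k|s-s'|)e^{-k|s-s'|}(1+o(1)).
\]
Multiplying by $2\omega\cos k(\theta-\theta')$ and summing over odd $k$ gives the claim. \eop

To allow for perturbations later, we call $q^0,q^1,\dots$ a \emph{run} if each $q^{t+1}$ is the Newton point of the pattern of some $q$ with $\|q-q^t\|_\infty\le h^3$.

\begin{Lemma}\label{lem:sim}
Take one of the clocks of Lemmas \ref{lem:clock2} and \ref{lem:clock3}, and a machine. Let $n$ be large and let an input of length $m\le n^{1/20}$ be given. There are data $g$ and $u_a<u_b$ bounded by $C$, except that $u_b\equiv+\infty$ if $P=3$, and a vector $q^0$ with $|Bq^0|\le C$, such that every run from $q^0$ has these properties.
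\begin{enumerate}[label=(\alph*)]
\item $\|q^{t+1}-q^t\|\ge c$ for all integers $0\le t\le T$.
\item If $T<\infty$, the run is eventually constant. Its limit solves $Bq+\Phi(q)=g$, and all vectors within $h^3$ of the limit in the maximum norm have the same pattern.
\end{enumerate}
For rational $\alpha$, the data and $q^0$ can be computed to accuracy any fixed power of $h$ in time polynomial in $n$.
\end{Lemma}
\pf The idea is to place a bound very close to the value that the clock takes in phase $\tau$. A tiny signal then decides the status of the node. By \eqref{eq:step}, this decision changes the next control by about $\bar q^{\,\tau+1}-\bar q^{\,\tau}$, which is of order one. Put
\[
 \omega=\lceil n^{1/10}\rceil,\qquad\zeta=\frac{hr_U^2}{2\pi\alpha\omega^2}\asymp h^{6/5},\qquad\epsilon=h^{3/4}\log n .
\]

\emph{Step 1: clusters.} By Definition \ref{def:clock}(ii) and Lipschitz continuity, $\bar q^{\,\tau+1}-\bar q^{\,\tau}$ has a constant sign $\varsigma_\tau$ on $U$. Take the network of Lemma \ref{lem:net}. If $P=3$, prescribe the sign $-\varsigma_\tau$ in phase $\tau$.

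For each gate $i$ and each $0\le\mu<2\omega$, let $x_{i\mu}=x(s_i,\theta_i+\pi\mu)$. Choose a cluster of
\[
 h^{-1}\,|\bar q^{\,\tau_i+1}-\bar q^{\,\tau_i}|^{-1}+O(1)
\]
nodes near $x_{i\mu}$, where the difference is evaluated at a node within $Ch$ of $x_{i\mu}$. There are at most $Cm\omega\le Ch^{-3/20}$ gate clusters, so their union has discrete area $O(h^{17/20})$. For the detector choose a single cluster of $\lfloor h^{-5/4}\rfloor$ nodes near one of its points $x_{i\mu}$. The index $\mu\in\{0,1\}$ of this point is specified in Step 5.

There are $O(h^{-5/4})$ cluster nodes in total. Hence a greedy choice gives disjoint clusters, each within $Ch^{3/8}$ of its point. Their union $Z$ lies in $U$, and $\|1_Z\|_1\le Ch^{3/4}$.

Each node of $Z$ will have one effective bound $\vartheta$. It is a lower bound for the detector and for gates with $\varepsilon_i=-\varsigma_{\tau_i}$, and an upper bound for the other gates. For $P=3$ the second bound is $+\infty$. For $P=2$ it is $\pm M$, where $M$ exceeds the maximum norms of all Newton points of the clock by at least $1$. Outside $Z$ we keep the bounds of the clock.

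\emph{Step 2: data.} Consider a node of $Z$ with phase $\tau$. Its \emph{ideal control} at time $t+1$ is $\bar q^{\,t+1}$ if it is free at time $t$, and $\bar q^{\,\tau}$ otherwise. We define a $P$-periodic \emph{nominal control} $\hat u^{t+1}$ as follows.
\begin{itemize}
\item For $t\not\equiv\tau$, it is the ideal control for the status that $\bar q^{\,t}$ has when $\vartheta=\bar q^{\,\tau}$.
\item For $t\equiv\tau$ on a gate cluster, it is $\frac12(\bar q^{\,\tau}+\bar q^{\,\tau+1})$.
\item For $t\equiv\tau$ on the detector cluster, it is the ideal control for the resting status. This status is free if $(-1)^\mu(I^t-b)>0$ before time $t_*$, and lower otherwise.
\end{itemize}
Let $\bar u^t=\bar g-B\bar q^{\,t}$ and $v^t=1_Z(\hat u^t-\bar u^t)$. Define
\begin{equation}\label{eq:data}
 g=\bar g+v^0+h^{4/5}(B+D_{P-1})\varphi,\qquad
 \tilde q^{\,t+1}=\bar q^{\,t+1}+(B+D_t)^{-1}(g-\bar g-v^{t+1}).
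\end{equation}
Then $\|g-\bar g\|_1\le Ch^{3/4}$. By construction and by Lemma \ref{lem:inv},
\begin{equation}\label{eq:ref}
 \tilde q^{\,0}=\bar q^{\,0}+h^{4/5}\varphi,\qquad|\tilde q^{\,t}-\bar q^{\,t}|\le C\epsilon\varphi .
\end{equation}
On the cluster at $x_{i\mu}$ set $\vartheta=\tilde q^{\,\tau_i}+(-1)^\mu\zeta b_i$. Finally, let $q^0=\tilde q^{\,0}$. All these data are bounded as claimed.

We record one estimate. Suppose that a pattern agrees outside $Z$ with one of the $\Pi_t$ or with $\Pi_*$, and that each node of $Z$ is free or at its effective bound. Let $D$ indicate its free nodes, let $q$ be its Newton point, and let $\bar q$ be the corresponding Newton point of the clock. Then $(B+D)(q-\bar q)-(g-\bar g)$ is bounded and supported in $Z$. Lemma \ref{lem:inv} gives
\begin{equation}\label{eq:rough}
 |q-\bar q|\le C\epsilon\varphi .
\end{equation}

\emph{Step 3: the induction hypothesis.} We claim that for all $t\le t_*$,
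\begin{equation}\label{eq:ind}
 |q^t-\tilde q^{\,t}|\le\tfrac12h^{4/5}\varphi,\qquad
 |q^t-\tilde q^{\,t}-(-1)^\mu\zeta I_i^t|\le\tfrac12c_0\zeta\quad\text{on the clusters with }\tau_i\equiv t .
\end{equation}
Here $c_0$ is the margin in Lemma \ref{lem:net}(b). The claim is trivial for $t=0$. Suppose that it holds at time $t$. Since $\varphi\ge4h^2$, every vector within $h^3$ of $q^t$ has the following statuses.
\begin{itemize}
\item Outside $Z$ they are those of $\Pi_t$, by \eqref{eq:ref} and Definition \ref{def:clock}(i).
\item On clusters with $\tau_i\not\equiv t$ they are those used for $\hat u^{t+1}$, by Definition \ref{def:clock}(ii).
\item On clusters with $\tau_i\equiv t$ they are determined by $\sign(q^t-\vartheta)=(-1)^\mu\sign(I_i^t-b_i)$.
\end{itemize}
By \eqref{eq:ref} and \eqref{eq:rough}, the actual control on $Z$ differs from the ideal one by a function $r$ with $|r|\le C\epsilon1_Z$. Let $\psi$ be the ideal control minus the nominal control, extended by zero outside $Z$. Subtracting \eqref{eq:data} from \eqref{eq:step} gives
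\begin{equation}\label{eq:err}
 q^{t+1}-\tilde q^{\,t+1}=-(B+D_t)^{-1}(\psi+r),\qquad|(B+D_t)^{-1}r|\le Ch^{3/2}\log^2n\;\varphi .
\end{equation}

\emph{Step 4: the induction step.} Let $t<t_*$. Then $\psi$ is supported on the gate clusters of phase $t$. It equals $\frac12(\bar q^{\,t+1}-\bar q^{\,t})$ on the free ones and the negative of this on the others. By the choices in Step 1, its total mass on the cluster at $x_{j\mu}$ is
\[
 -(-1)^\mu\,o_j^t\,h\,\big(1+O(h^{3/8})\big).
\]
In particular $\|\psi\|_1\le Ch^{17/20}$. Since $17/20>4/5$, Lemma \ref{lem:inv} and \eqref{eq:err} give the first half of \eqref{eq:ind} at time $t+1$.

By Lemma \ref{lem:green}, for any node $x$ and any point $x'$ within $Ch^{3/8}$ of it,
\[
 -(B^{-1}\psi)(x)=\frac h\alpha\sum_{j:\,\tau_j\equiv t}o_j^t\,V(x';s_j,\theta_j)+O(h^{17/20+3/8}).
\]
The error is $o(\zeta)$, because $17/20+3/8=49/40>6/5$. We now use Lemma \ref{lem:ring}, Lemma \ref{lem:net}(a), and $\gamma(s,\theta+\pi)=-\gamma(s,\theta)$. They give $-B^{-1}\psi=(-1)^\mu\zeta I_i^{t+1}+o(\zeta)$ on the clusters of phase $t+1$, and $B^{-1}\psi=o(\zeta)$ outside $U$. Since $D_t$ vanishes on $U$, Lemma \ref{lem:inv} shows that
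\[
 B^{-1}\psi-(B+D_t)^{-1}\psi=(B+D_t)^{-1}D_tB^{-1}\psi=o(\zeta)
\]
uniformly. With \eqref{eq:err}, this proves the second half of \eqref{eq:ind}. Errors do not accumulate, since $q^{t+1}$ depends only on the statuses. Part (a) follows from \eqref{eq:ref}, \eqref{eq:ind} and Definition \ref{def:clock}(ii).

\emph{Step 5: stopping the clock.} Let $t=t_*<\infty$, so that $t\equiv P-1$. Now $\psi$ has the additional term $\pm(\bar q^{\,0}-\bar q^{\,P-1})$ on the detector cluster. This term has constant sign, and its $\|\cdot\|_1$ norm is at least $ch^{3/4}$. Its sign is reversed if the index $\mu$ of the detector is changed. By Definition \ref{def:clock}(iii), we can choose $\mu$ so that it contributes at most $-ch^{3/4}\varphi$ to $q^{t_*+1}$ on $\Sigma$.

All other contributions to $q^{t_*+1}-\bar q^{\,0}$ are $O(h^{4/5})\varphi$. Together with \eqref{eq:rough}, this shows that the statuses outside $Z$ at time $t_*+1$ are those of $\Pi_*$. Each node of $Z$ is free or at its effective bound, so \eqref{eq:rough} gives $|q^{t_*+2}-\bar q^{\,*}|\le C\epsilon\varphi$.

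By Definition \ref{def:clock}(i) and (ii), all $q$ with $|q-\bar q^{\,*}|\le C\epsilon\varphi+h^3$ have one and the same pattern, which agrees with $\Pi_*$ outside $Z$. Its Newton point $q^{t_*+3}$ again satisfies \eqref{eq:rough}. Thus $q^{t_*+3}$ has the pattern from which it was computed, and (b) follows.

\emph{Step 6: computability.} The points and numbers that define the clock, the disc $U$, and the finitely many values of $b_i$ are fixed constants. Apart from $r_0=r_2=0$, the conditions on them are open, so they may be taken rational. The rest of the construction evaluates elementary functions and solves a bounded number of linear systems of polynomial size and condition number. \eop

\section{Convergence analysis}

We return to general $S$ and first treat the range above the threshold.

\begin{Theorem}\label{thm:above}
Consider the full-step variant of Algorithm \ref{alg}.
\begin{enumerate}[label=(\alph*)]
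\item Let $S=0$ and let the steps be exact. On a given grid, the method converges for all data and all starting points if and only if $\kappa<1$. In that case $\|q_{k+1}-q^*\|\le\kappa\|q_k-q^*\|$, where $z^*$ is the solution. This holds on all sufficiently fine grids if and only if $\alpha>\alpha^*$.
\item Let $S$ be general and $\alpha>\alpha^*$. There are $\sigma,\bar\eta>0$ and $\rho<1$ such that the following holds on all sufficiently fine grids. If $y_d,f,u_a,u_b$ have maximum norm at most $\sigma$, $\|Lz_0\|\le\sigma$ and $\eta_k\le\bar\eta$, then $\|L(z_k-z^*)\|\le C\rho^k\|L(z_0-z^*)\|$ for a zero $z^*$ of $F$.
\end{enumerate}
\end{Theorem}
\pf A minimizer of the discrete control problem gives a zero $z^*$ of $F$. Let $e=z_k-z^*$ and $e_q=q_k-q^*$, and let $e^+,e_q^+$ be the errors after one step. Write $\Phi(q_k)-\Phi(q^*)=\bar De_q$ with $\bar D$ diagonal and $0\le\bar D\le I$.

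(a) By \eqref{eq:step}, $(B+D)e_q^+=(D-\bar D)e_q$. Lemma \ref{lem:inv} gives $\|e_q^+\|\le\kappa\|e_q\|$, and $y_k=y_d-\alpha Lq_k$ for $k\ge1$. Conversely, let $\kappa\ge1$ and take
\begin{equation}\label{eq:two}
 y_d=f=0,\qquad u_b=-u_a=\varphi,\qquad q_0=\kappa\varphi .
\end{equation}
Then $q_k=(-1)^k\kappa\varphi$. The last assertion follows from $\kappa>\alpha^*/\alpha$ and $\kappa\to\alpha^*/\alpha$.

(b) The maximum principle and \eqref{eq:F} give $\|Lz^*\|\le C\sigma$. Suppose that $\|z_k\|_\infty$ and $\|z^*\|_\infty$ are at most $\bar\eta$. Then $F(z_k)=G_{\bar D}e+O(\bar\eta\|e\|)$ and $G(z_k)=G_D+O(\bar\eta)$. For small $\bar\eta$, Lemma \ref{lem:inv} gives $\|d_k\|\le C\|F(z_k)\|\le C\|Le\|$. Therefore
\[
 G_De^+=\big((\bar D-D)e_q,\,0\big)+O(\bar\eta\|Le\|).
\]
By \eqref{eq:elim} and Lemma \ref{lem:inv},
\[
 \|e_q^+\|\le\kappa\|e_q\|+C\bar\eta\|Le\|,\qquad\|Le^+\|\le C\|e_q\|+C\bar\eta\|Le\| .
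\]
Fix $\rho\in(\alpha^*/\alpha,1)$. Choose $\nu>0$ with $\kappa+C\nu\le\rho$ on fine grids, and then $\bar\eta$ with $C(1+\nu)\bar\eta\le\rho\nu$. The norm $\|e_q\|+\nu\|Le\|$ then contracts by the factor $\rho$. For small $\sigma$, this preserves the assumed bound on $\|z_k\|_\infty$. \eop

\begin{Remark}\rm
In \eqref{eq:two} take $\kappa>1$ and $y_0=\Lambda\varphi$ with $\Lambda$ large. By \eqref{eq:accept}, the line search accepts every step of the cycle. The problem is strictly convex, the level sets of $Q$ are compact, and $G$ is constant near the solution. So the global convergence asserted in \cite[Theorems 4.1 and 4.4]{CC} does not hold as stated. The result of \cite{GLL} used there requires a smooth merit function and a bounded memory.
\end{Remark}

Below the threshold we consider two classes of instances. In both, $\alpha$, $S$ and $c_1$ are fixed, and $n$ is part of the input.
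\begin{enumerate}[label=(\Roman*)]
\item $\alpha<\alpha^*$ and $z_0=0$. The input consists of the grid functions $y_d$, $f$ and $u_a<u_b$.
\item $\alpha<\alpha_0$, with $\alpha_0$ from Lemma \ref{lem:clock3}, and $f=0$, $u_a=0$, $u_b=+\infty$. The input consists of $y_d$ and $z_0$.
\end{enumerate}

\begin{Theorem}\label{thm:below}
The following statements hold in each of the classes {\rm(I)} and {\rm(II)}, and for both variants of Algorithm \ref{alg}.
\begin{enumerate}[label=(\alph*)]
\item For every sufficiently large $n$ there is an input of maximum norm at most $1$ with this property. For any steps with $\eta_k\le h^5$ the method converges, but
\[
 \|F(z_k)\|\ge c\,\|F(z_0)\|>0\qquad\text{for all }k\le\exp(ch^{-1/20}).
\]
For $S=0$ in class {\rm(I)}, one can also have $\|F(z_0)\|\ge c$.
\item Let $\alpha$ be rational and the steps exact. Deciding, for a rational input, whether the method converges is PSPACE-hard. For $S=0$ and the full-step variant, it is PSPACE-complete.
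\end{enumerate}
\end{Theorem}
\pf Fix a machine and an input of length $m\le n^{1/20}$. Take the data of Lemma \ref{lem:sim}, with $P=2$ for class (I) and $P=3$ for class (II).

\emph{Step 1: a linear instance.} Let $F^0$ be the map \eqref{eq:F} with $S=0$, $y_d=0$ and $f=-g$. The residuals of all its Newton points are at most a constant $C_0$. Start from $z^0=(\Lambda\varphi,\alpha q^0)$. Since $\|F^0(z^0)\|\ge\Lambda/2-C$, we can fix a constant $\Lambda$ with
\begin{equation}\label{eq:Lambda}
 (1-2c_1)\|F^0(z^0)\|^2\ge C_0^2+1 .
\end{equation}
Also $\|F^0(z^0)\|\le C$.

For any $z_s=(y_s,\alpha q_s)$, the map $F^0(\cdot+z_s)$ again has the form \eqref{eq:F}. Its bounds are $u_a-q_s$ and $u_b-q_s$, its source is $f+q_s-Ly_s$, and its target is $-\alpha Lq_s-y_s$. In class (I) take $z_s=z^0$. The starting point becomes zero and all data stay bounded. In class (II) take $q_s=u_a$ and $y_s=L^{-1}(f+u_a)$. The lower bound and the source become zero, and the target is $O(h^{-2})$.

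In both cases $\|z_s\|_\infty\le C$, and the translation preserves patterns and residuals. We keep the names $F^0$ and $z^0$ for the translated objects.

\emph{Step 2: rounding, nonlinearity and inexact steps.} Round the input to rationals with error at most $h^5$, and multiply it by $\sigma=h^5$. If $S=0$, any $\sigma>0$ may be used instead. Let $F$ be the resulting map for the given $S$, and put $\hat F(z)=\sigma^{-1}F(\sigma z)$. Algorithm \ref{alg} is invariant under this scaling, so we study $\hat z_k=z_k/\sigma$. The nonlinearity of $\hat F$ is $S(\sigma y)/\sigma$. On bounded sets, it and its first two derivatives are $O(h^5)$.

Let $D$ indicate the free nodes of $\hat z_k$. Let $z^{k+1}$ be the zero of the affine piece of $F^0$ that belongs to the pattern of $\hat z_k$. We show by induction that all steps are full and that
\begin{equation}\label{eq:shadow}
 \|\hat z_k-z^k\|\le C_1h^5 .
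\end{equation}
Since $\|\cdot\|_\infty\le h^{-1}\|\cdot\|$, \eqref{eq:shadow} keeps $\hat z_k$ bounded in the maximum norm. Since $F^0$ is Lipschitz with constant $Ch^{-2}$, it also gives $\hat F(\hat z_k)=F^0(z^k)+o(1)$. Moreover,
\[
 \hat F(\hat z_k)=G_D(\hat z_k-z^{k+1})+O(h^5),\qquad\hat G(\hat z_k)=G_D+O(h^5).
\]
For small $h$, the constants here do not depend on $C_1$. Lemma \ref{lem:inv} gives
\begin{equation}\label{eq:d}
 \|\hat d_k\|\le C\|\hat F(\hat z_k)\|\le C .
\end{equation}
As $\eta_k\le h^5$, we obtain $G_D(\hat z_k+\hat d_k-z^{k+1})=O(h^5)$. For a large enough $C_1$, the trial point $\hat z_k+\hat d_k$ therefore satisfies \eqref{eq:shadow}. The left side of \eqref{eq:accept} is at most $C_0^2+2c_1\|F^0(z^0)\|^2+o(1)$. By \eqref{eq:Lambda}, the full step is accepted, which completes the induction.

\emph{Step 3: the method follows the machine.} By \eqref{eq:shadow}, $\|\hat z_k-z^k\|_\infty\le C_1h^4$, and the bounds were moved by at most $h^5$. So the $q$-components of $z^k+z_s$ form a run. Lemma \ref{lem:sim}(a), \eqref{eq:shadow} and \eqref{eq:d} give
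\begin{equation}\label{eq:lower}
 \|\hat F(\hat z_k)\|\ge c\qquad\text{for all }k\le T .
\end{equation}
In particular, the method does not converge if $T=\infty$.

If $T<\infty$, the sequence $z^k$ is eventually constant by Lemma \ref{lem:sim}(b). The iterates then stay in a ball on which the pattern is constant and $\hat F$ is $C^1$ with derivative $G_D+O(h^5)$. Hence
\[
 \|\hat F(\hat z_{k+1})\|\le\eta_k\|\hat F(\hat z_k)\|+Ch^5\|\hat d_k\|\le\tfrac12\|\hat F(\hat z_k)\| .
\]
By \eqref{eq:d}, the steps are summable and the method converges.

\emph{Step 4: the two assertions.} For (a), use the binary counter with $m=\lfloor n^{1/20}\rfloor$ and apply \eqref{eq:lower}. For $S=0$ in class (I), take $\sigma$ to be a small constant.

For (b), use the PSPACE-complete machine with $n=\max\{m^{20},n_0\}$, where $n_0$ is a large constant. The instance is computable in polynomial time, and the method converges exactly when the machine accepts. This proves hardness.

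For $S=0$ and exact full steps, each iterate is computed from the preceding pattern by solving a rational linear system. There are at most $3^{(n-1)^2}$ patterns, so the iteration is eventually periodic. It converges exactly when it reaches a zero of $F$ within $3^{(n-1)^2}+1$ steps. This can be tested in polynomial space. \eop

\section{Conclusion}

For Poisson control with spatially varying box constraints, $\alpha^*=1/(4\pi^4)$ separates two regimes of the exact full-step semismooth Newton method. Above it, the method converges globally on fine grids at a mesh-independent rate. Below it, the method can simulate any space-bounded computation. Convergent runs can then be superpolynomially long in $1/h$, and for rational $\alpha$ deciding convergence is PSPACE-complete. For small $\alpha$ and a suitable starting point, the constraint $u\ge0$ already suffices. A residual line search with unlimited memory and $c_1<1/2$ does not prevent this behavior.

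These are worst-case statements about the iteration, since the convex problem itself is easy to solve. The instances are rough and depend on the mesh. The constants, including $\alpha_0$, are not explicit, and the exponent $1/20$ has not been optimized. The results do not apply to line searches with bounded memory, or to the provably convergent line search on the dual objective \cite{HV,W}. They show that below $\alpha^*$ a global guarantee requires a safeguard stronger than unlimited-memory backtracking.

\end{document}
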